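\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\HS}[1]{\lVert#1\rVert_{HS}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title[Asymptotic equivalence and the effective window]{Asymptotic equivalence and the effective observation window for Gaussian processes observed at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be a centered stationary Gaussian process, observed without noise at the times $k\Delta_n$, $0\le k\le n$, where $\Delta_n\to0$. Its spectral density is $e^hw$. Here $w$ is known, $\log w$ is locally integrable, and the unknown $h$ lies in a H\"older ball of order $s>1/2$ and vanishes outside a fixed band. We introduce an explicit effective window $\tau_n\ge n\Delta_n$. When $\tau_n\to\infty$ and aliasing is negligible, we prove that the sample is asymptotically equivalent, in the sense of Le Cam, to the observation of $h$ in Gaussian white noise of variance $(1+o(1))2\pi/\tau_n$. For purely nondeterministic processes, $\tau_n=n\Delta_n+O(1)$. For the reference covariance $e^{-t^2/2}$, $n$ points of a fixed interval are worth a window of length $2\sqrt n$. We apply this to the efficiency of the second moment estimator. The proof rests on an equivalence with Gaussian regression which, for stationary sequences, holds for H\"older perturbations of order $s>1/2$ of every spectral measure with full support.
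\end{abstract}

\maketitle

\section{Introduction}

Limit theorems for estimators of a Gaussian process sampled at high frequency usually measure the amount of data by the length of the observation window. They describe one estimator at a time, and they leave open how much information the sample really contains.

In this paper we identify the whole statistical experiment. Let $Z=\{Z_t,t\in\R\}$ be a centered stationary Gaussian process, observed at $t_k=k\Delta_n$, $k=0,\ldots,n$, and let $T_n\coloneqq n\Delta_n$. Douissi, Es-Sebaiy, Kerchev and Nourdin~\cite{DEKN} obtained Berry-Esseen bounds for the second moment estimator
\[
\widetilde f_n(Z)\coloneqq\frac1n\sum_{k=1}^nZ_{t_k}^2
\]
of $\E[Z_0^2]$. Under their assumptions it converges at the rate $T_n^{-1/2}$. We will see that the information in the sample is governed by another length, which may be much larger than $T_n$.

Fix an even probability density $w$ on $\R$, the \emph{reference density}, and put
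\[
\rho(t)\coloneqq\int_\R e^{it\lambda}w(\lambda)d\lambda,\qquad \Sigma_n\coloneqq(\rho(t_j-t_k))_{0\le j,k\le n}.
\]
We define the \emph{effective window} by
\begin{equation}\label{eq:tau}
\tau_n\coloneqq T_n+\log\big(\mathbf e^\top\Sigma_n^{-1}\mathbf e\big),\qquad \mathbf e\coloneqq(e^{-t_k})_{0\le k\le n}.
\end{equation}
It always satisfies $\tau_n\ge T_n$. Fix $s\in(1/2,1]$ and $M>0$, and let $\Theta$ be the set of even functions $h$ such that
\begin{equation}\label{eq:Theta}
|h|\le M,\qquad |h(\lambda)-h(\lambda')|\le M|\arctan\lambda-\arctan\lambda'|^s .
\end{equation}
On a bounded interval this is the usual H\"older condition. For a band $J=[B_0,B]$ with $0\le B_0<B$, let $\Theta_J$ consist of the $h\in\Theta$ with $h(\lambda)=0$ for $|\lambda|\notin J$. Our model is that $Z$ has spectral density $e^hw$, with $w$ known and $h$ unknown. Aliasing on the band is measured by
\[
a_n\coloneqq\operatorname*{ess\,sup}_{\lambda\in J}\frac1{w(\lambda)}\sum_{k\ne0}w(\lambda+2\pi k/\Delta_n).
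\]

Recall that the deficiency of an experiment $\mathcal E=(P_h)$ with respect to $\mathcal F=(Q_h)$ is
\[
\delta(\mathcal E,\mathcal F)\coloneqq\inf_{\mathsf K}\sup_h d_{TV}(\mathsf KP_h,Q_h),
\]
where $\mathsf K$ runs over Markov kernels. Two sequences are \emph{asymptotically equivalent}, written $\mathcal E_n\approx\mathcal F_n$, if both deficiencies tend to $0$. Then, for uniformly bounded losses, every risk function attainable in one sequence is attainable in the other up to a uniform $o(1)$. Our central result is the following.

\begin{theorem}\label{thm:main}
Assume that $\log w$ is locally integrable, and that $\Delta_n\to0$, $\tau_n\to\infty$ and $a_n^2\tau_n\to0$. There are functions $\omega_n$, not depending on $h$, with $\omega_n/\tau_n\to1$ uniformly on $J$, such that the observation of $(Z_{t_0},\ldots,Z_{t_n})$, $h\in\Theta_J$, is asymptotically equivalent to that of
\begin{equation}\label{eq:wn}
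dY(\lambda)=h(\lambda)\,d\lambda+\sqrt{\frac{2\pi}{\omega_n(\lambda)}}\,dW(\lambda),\qquad\lambda\in J,
\end{equation}
where $W$ is a Brownian motion. If moreover
\begin{equation}\label{eq:quartic}
\int_\R\frac{\log w(\lambda)}{1+\lambda^4}d\lambda>-\infty,
\end{equation}
one may take $\omega_n\equiv\tau_n$, or any constant of the form $\tau_n+O(\log\tau_n)$.
\end{theorem}

The window $T_n$ is not required to grow, and $w$ need not be smooth or bounded. The condition $\tau_n\to\infty$ is necessary for consistent estimation of $h$, see Remark~\ref{rem:necessary}.

Behind Theorem~\ref{thm:main} lies a substitute for the Fourier frequencies. Let $N\coloneqq\lfloor n/2\rfloor$ and $\mathbf 1\coloneqq(1,\ldots,1)^\top$. The equation
\begin{equation}\label{eq:nodes}
\sum_{k=0}^n(\Sigma_n^{-1}\mathbf 1)_k\,e^{i\lambda t_k}=0
\end{equation}
has exactly $N$ solutions $\lambda_1<\dots<\lambda_N$ in $(0,\pi/\Delta_n)$. Let $\mathcal R_n$ be the regression experiment
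\[
Y_j=h(\lambda_j)+\mathcal N_j,\qquad j=1,\ldots,N,
\]
with independent standard normal errors. In discrete time, equivalence with $\mathcal R_n$ requires nothing of the reference measure except full support.

\begin{theorem}\label{thm:seq}
Let $\Delta_n=1$. Let $\mu$ be any symmetric probability measure on $[-\pi,\pi]$ with full support, and define $\Sigma_n$ and the $\lambda_j$ from $\mu$. The observation of $n+1$ consecutive values of a centered stationary Gaussian sequence with spectral measure $e^h\mu$, $h\in\Theta$, is asymptotically equivalent to $\mathcal R_n$. If the density of the absolutely continuous part of $\mu$ has an integrable logarithm, it is also asymptotically equivalent to~\eqref{eq:wn} with $J=[0,\pi]$ and $\omega_n\equiv n$.
\end{theorem}

The first statement covers long memory, zeros of any order and singular measures. The second one fails for $s=1/2$, see Remark~\ref{rem:half}. In continuous time we can also let $h$ be unknown at all frequencies, under a mesh condition which holds whenever $T_n$ is bounded.

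\begin{theorem}\label{thm:all}
Assume that $\log w$ is locally integrable and that, for some $C>0$ and $p>1$,
\begin{equation}\label{eq:decr}
(1+\lambda')^pw(\lambda')\le C(1+\lambda)^pw(\lambda),\qquad 0<\lambda\le\lambda'.
\end{equation}
If $\tau_n\to\infty$ and $n\Delta_n^{2s}\to0$, the observation of $(Z_{t_0},\ldots,Z_{t_n})$, $h\in\Theta$, is asymptotically equivalent to $\mathcal R_n$.
\end{theorem}

We then compute $\tau_n$ in examples. For purely nondeterministic processes, including fractional Ornstein-Uhlenbeck processes, $\tau_n=T_n+O(1)$. For $\rho(t)=1/(1+t^2)$ we find $\tau_n\sim T_n+\frac2\pi\log n$. For $\rho(t)=e^{-t^2/2}$,
\[
\tau_n\sim\frac2{\Delta_n}\operatorname{arccosh}\big(e^{n\Delta_n^2/2}\big),
\]
which passes from $2\sqrt n$ to $T_n$ as $n\Delta_n^2$ goes from $0$ to $\infty$. As an application we obtain the exact efficiency bound for $\E[Z_0^2]$ in the model of Theorem~\ref{thm:main}, when $w\in L^2(J)$. The optimal rate is $\tau_n^{-1/2}$, so the second moment estimator can be efficient only if $\tau_n\sim T_n$. The estimators that improve on it use the knowledge of $w$ and the absence of observation noise.

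Let us compare these results with earlier work.
\begin{itemize}
\item \emph{Second moment estimators.} The bounds of~\cite{DEKN} were recently sharpened in~\cite{EC}. Both papers concern the law of a given estimator. Efficient estimation of spectral functionals of regular stationary sequences is treated in~\cite{HI}.
\item \emph{Asymptotic equivalence.} The closest result is due to Golubev, Nussbaum and Zhou~\cite{GNZ}. They proved equivalence with white noise for stationary sequences whose spectral density is bounded away from zero and lies in a Sobolev ball of order above $1/2$. This contains the white noise statement of Theorem~\ref{thm:seq} when $\mu$ is uniform. Locally stationary sequences are treated in~\cite{BMR}. Equivalence of independent scale observations with a Gaussian model on a regular design is due to Grama and Nussbaum~\cite{GN}. Our design may be very irregular, so we prove the version that we need.
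\item \emph{Fixed windows.} Estimation of the parameters of the squared exponential kernel is studied in~\cite{LL} and, with a nugget, in~\cite{QBL}. Likelihood theory for parametric spectral densities is developed in~\cite{SW,Infill}; the latter paper bounds the Fisher information by means of a Christoffel function. We know of no earlier equivalence theorem for a nonparametric spectral density on a fixed window, or around a deterministic or singular reference process.
\end{itemize}

The proof has three steps. A Szeg\H{o} quadrature diagonalizes all covariance matrices of the model at once, up to an error with bounded Hilbert-Schmidt norm. Near any given parameter a linear map makes this error small, and finitely many such maps can be glued together without splitting the sample. Finally, Kolmogorov's inequality for the Hilbert transform locates the $\lambda_j$. Section~\ref{sec:review} collects the tools. Section~\ref{sec:seq} carries out the first two steps and Section~\ref{sec:hf} the third. The applications are in Section~\ref{sec:appl}, and three longer proofs are postponed to Section~\ref{sec:tech}.

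\section{Elements of Le Cam theory and of orthogonal polynomials}\label{sec:review}

Throughout, either $\Delta_n\to0$ and $\Delta_n\le1$, or $\Delta_n=1$ for all $n$. In the second case $\norm h_\infty$ is taken over $[-\pi,\pi]$. In both cases $\Theta$ is totally bounded for $\norm\cdot_\infty$. We often write $\Delta$ for $\Delta_n$. Constants $c,C$ may change from line to line and never depend on $n$ or $h$.

\subsection{Comparison of experiments}
The Hellinger distance, given by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, dominates $d_{TV}$. Its square is subadditive over products and is at most the Kullback-Leibler divergence $KL$. If the spectra of two covariance matrices $A,A'$ lie in a fixed compact subset of $(0,\infty)$, then, in every dimension,
\begin{equation}\label{eq:gauss}
d_{TV}^2\big(\mathcal N(0,A),\mathcal N(0,A')\big)\le KL\big(\mathcal N(0,A),\mathcal N(0,A')\big)\le C\HS{A-A'}^2 .
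\end{equation}

We call a sequence of experiments indexed by $\Theta$ \emph{consistent} if it admits $\Theta$-valued estimators such that $\norm{\widehat h_n-h}_\infty\to0$ in probability, uniformly in $h$. The next lemma is a simple form of Le Cam's principle of gluing local approximations~\cite{LC}.

\begin{lemma}\label{lem:glue}
Let $\mathcal E_n=(P_{n,h})$ be consistent, let $\mathcal F_n=(Q_{n,h})$, and let $\gamma>0$. Suppose that for every $n$ and $h_0\in\Theta$ there is a kernel such that
\[
d_{TV}(\mathsf K_{n,h_0}P_{n,h},Q_{n,h})\le C\norm{h-h_0}_\infty^\gamma,\qquad h\in\Theta,
\]
with $C$ independent of $h_0$. Then $\delta(\mathcal E_n,\mathcal F_n)\to0$.
\end{lemma}

\begin{proof}
Let $h_1,\ldots,h_k$ be an $\varepsilon$-net of $\Theta$. Let $\pi_i(h)$ be proportional to $(2\varepsilon-\norm{h-h_i}_\infty)_+$, with $\sum_i\pi_i=1$. These functions are Lipschitz. For the kernel $\mathsf K_n(x,\cdot)\coloneqq\sum_i\pi_i(\widehat h_n(x))\mathsf K_{n,h_i}(x,\cdot)$ we have
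\[
d_{TV}(\mathsf K_nP_{n,h},Q_{n,h})\le\sum_i\E_h|\pi_i(\widehat h_n)-\pi_i(h)|+\sum_i\pi_i(h)\,d_{TV}(\mathsf K_{n,h_i}P_{n,h},Q_{n,h}).
\]
The first sum tends to $0$ uniformly in $h$, and the second is at most $C(2\varepsilon)^\gamma$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{remark}\label{rem:drop}
Add to a consistent experiment an independent observation whose law is $C$-Lipschitz in $h$ for $d_{TV}$. The result is asymptotically equivalent to the original experiment. Indeed, in Lemma~\ref{lem:glue} one lets $\mathsf K_{n,h_0}$ simulate the extra observation under $h_0$.
\end{remark}

\subsection{Polynomials on the unit circle}
We identify $I_n\coloneqq(-\pi/\Delta,\pi/\Delta]$ with the unit circle through $z=e^{i\Delta\lambda}$, and we denote by $\mathfrak m$ the uniform probability on the circle. Let $\mu_n$ be a symmetric probability measure on the circle with infinite support, and let $\Sigma_n$ be its Toeplitz matrix of order $n+1$. Let $\Pn\subset L^2(\mu_n)$ be the space of polynomials in $z$ of degree at most $n$. Its reproducing kernel is
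\[
K(z,\zeta)=\sum_{j,k=0}^n(\Sigma_n^{-1})_{jk}z^j\bar\zeta^k .
\]
Put $r\coloneqq e^{-\Delta}$ and
\[
P(z)\coloneqq\frac{K(z,r)}{\sqrt{K(r,r)}},\qquad E(z)\coloneqq(1-rz)P(z),\qquad E^*(z)\coloneqq z^{n+1}E(1/z).
\]
The polynomial $P$ has real coefficients and norm $1$. Also $P(r)^2=K(r,r)\ge1$, because the constant $1$ has norm $1$. Definition~\eqref{eq:tau} reads $\tau_n=T_n+2\log P(r)$.

The following facts are versions of the classical Bernstein-Szeg\H{o} and Christoffel-Darboux formulas, see~\cite{Simon}. A proof is included in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:cd}
The polynomial $P$ has no zero in the closed unit disc. Moreover,
\begin{align}
\int|p|^2d\mu_n&=(1-r^2)\int|p/E|^2d\mathfrak m,\qquad p\in\Pn,\label{eq:bs}\\
K(z,\zeta)&=\frac{E(z)\overline{E(\zeta)}-E^*(z)\overline{E^*(\zeta)}}{(1-r^2)(1-z\bar\zeta)}.\label{eq:cd}
\end{align}
\end{lemma}

Thus $E^*/E$ is a Blaschke product of degree $n+1$. We can write
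\[
(E^*/E)(e^{i\Delta\lambda})=e^{i\Phi(\lambda)},\qquad\lambda\in\R,
\]
with $\Phi$ continuous, odd and strictly increasing, and $\Phi(\pi/\Delta)=(n+1)\pi$. Define $\lambda_j$ by $\Phi(\lambda_j)=2\pi j$ for $j\in\mathbb Z$, and put $z_j\coloneqq e^{i\Delta\lambda_j}$. By~\eqref{eq:cd} with $\zeta=1$, the numbers $\lambda_1,\ldots,\lambda_N$ are those defined by~\eqref{eq:nodes}.

We call the $n+1$ points $\lambda_j\in I_n$ the \emph{nodes}. They are $0,\pm\lambda_1,\ldots,\pm\lambda_N$, together with $\pi/\Delta$ if $n$ is odd. By~\eqref{eq:cd}, the corresponding polynomials $\ell_j\coloneqq K(\cdot,z_j)/\sqrt{K(z_j,z_j)}$ form an orthonormal basis of $\Pn$. This gives the Szeg\H{o} quadrature formula
\begin{equation}\label{eq:quad}
\int|p|^2d\mu_n=\sum_{\lambda_j\in I_n}\frac{|p(z_j)|^2}{K(z_j,z_j)},\qquad p\in\Pn .
\end{equation}

\section{Asymptotic equivalence for stationary Gaussian sequences}\label{sec:seq}

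Let $\mathcal S_n$ be the observation of $n+1$ consecutive values of a centered stationary Gaussian sequence with spectral measure $e^h\mu_n$ on $I_n$, where $h\in\Theta$. The measure $\mu_n$ may vary with $n$. This section is devoted to the following result.

\begin{theorem}\label{thm:array}
Assume that the nodes become dense: every nonempty open subinterval of $(0,\infty)$, or of $(0,\pi)$ if $\Delta_n=1$, contains a node for all large $n$. Then $\mathcal S_n\approx\mathcal R_n$.
\end{theorem}

\subsection{Diagonalization and coupling}
For a bounded function $u$ on $I_n$ we define two operators on $\Pn$. The polynomial $A(u)p$ is the orthogonal projection of $up$ onto $\Pn$. The polynomial $D(u)p$ is the element of $\Pn$ that agrees with $up$ at the nodes, so that $D(u)\ell_j=u(\lambda_j)\ell_j$. Both operators are linear in $u$, have norm at most $\sup|u|$, and are nonnegative when $u\ge0$. If $u$ is real and even, they restrict to symmetric operators on the polynomials with real coefficients.

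The next estimate uses a finite rank comparison of a kind familiar for orthogonal polynomials, see~\cite{Simon2}. Its constant does not depend on $\mu_n$ or $\Delta_n$.

\begin{lemma}\label{lem:hs}
Let $u$ be real and even, and let it satisfy~\eqref{eq:Theta} with a constant $M'$ in place of $M$. Then
\[
\HS{A(u)-D(u)}\le C(s,M')\,\norm u_\infty^{1-1/(2s)} .
\]
\end{lemma}

\begin{proof}
Let $\phi(\lambda)\coloneqq2\arctan\big(\frac2\Delta\tan\frac{\Delta\lambda}2\big)$, which maps $I_n$ onto $(-\pi,\pi]$. With $b\coloneqq\frac{2-\Delta}{2+\Delta}$,
\[
e^{i\phi}=\frac{z-b}{1-bz},\qquad \phi'(\lambda)=\frac2{\cos^2\frac{\Delta\lambda}2+\frac4{\Delta^2}\sin^2\frac{\Delta\lambda}2}\ge\frac2{1+\lambda^2}.
\]
Hence $u$, as a function of $\phi$, is even and $s$-H\"older with constant $M'$, and so is its periodic extension. By Jackson's theorem, for every $m\ge1$ there is a trigonometric polynomial $u_m$ of degree $m$ in $\phi$ with $\sup_{I_n}|u-u_m|\le Cm^{-s}$.

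If $p\in\Pn$ is divisible by $(z-b)^m(1-bz)^m$, then $u_mp\in\Pn$, and so $A(u_m)p=u_mp=D(u_m)p$. Therefore $A(u_m)-D(u_m)$ has rank at most $2m$. It follows that the $k$th singular value of $A(u)-D(u)$ is at most $C\min(\norm u_\infty,k^{-s})$. Since $2s>1$, the sum of the squares is at most $C\norm u_\infty^{2-1/s}$.
\end{proof}

We also need to turn exponential variables into Gaussian ones on an arbitrary design. The proof of the next lemma is delayed to Section~\ref{sec:tech}.

\begin{lemma}\label{lem:block}
For every $m\ge1$ there is a bimeasurable bijection $\Psi_m:(0,\infty)^m\to\R^m$ with the following property. Let $y_1\le\dots\le y_m$ and $d\coloneqq y_m-y_1$, and suppose that $md^{2s}\le2$ and $Md^s\le1/4$. Let $X_1,\ldots,X_m$ be independent exponential variables with means $e^{h_j}$, where $|h_j-h_k|\le M|y_j-y_k|^s$. Then
\[
d_H^2\big(\Psi_m(X),\mathcal N((h_j)_{j\le m},\mathrm{Id})\big)\le C\big(m^{-1}+d^{2s}\log(2m)\big).
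\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:array}}
Write $Z_{t_0},\ldots,Z_{t_n}$ for the observations. They define the linear form $\sum p_kz^k\mapsto\sum p_kZ_{t_k}$ on the real polynomials in $\Pn$. Thus $\mathcal S_n$ is the observation of a vector with law $\mathcal N(0,A(e^h))$ in this Euclidean space. Let $\mathcal D_n$ be the observation of a vector with law $\mathcal N(0,D(e^h))$. Both covariances have spectrum in $[e^{-M},e^M]$.

For $1\le j\le N$, let $X_j$ be half the squared norm of the projection of the observed vector onto the plane of real polynomials spanned by $\ell_j$ and $\ell_{-j}$. In $\mathcal S_n$ this is a normalized squared output of Capon's filter~\cite{Capon} at $\lambda_j$. In $\mathcal D_n$ the $X_j$ are independent exponential variables with means $e^{h(\lambda_j)}$. Put $y_j\coloneqq\arctan\lambda_j$.

\emph{Step 1: consistency.} The $y_j$ become dense in $[0,\pi/2]$, or in $[0,\arctan\pi]$ if $\Delta_n=1$. Divide this interval into $k$ equal cells. The number $m$ of points $y_j$ in any one cell tends to infinity. In both $\mathcal S_n$ and $\mathcal D_n$, the average of the $X_j$ over the cell has variance at most $C/m$. By Lemma~\ref{lem:hs} and the Cauchy-Schwarz inequality for traces, its mean is within $C/\sqrt m$ of the average of the $e^{h(\lambda_j)}$.

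So $h$ can be estimated in uniform norm with error $Ck^{-s}+o_P(1)$, uniformly on $\Theta$. Letting $k\to\infty$ slowly and rounding to a fine net of $\Theta$, we see that $\mathcal S_n$ and $\mathcal D_n$ are consistent. The same argument applies to $\mathcal R_n$, and it is unaffected if a bounded number of indices $j$ is omitted.

\emph{Step 2: $\mathcal S_n\approx\mathcal D_n$.} Fix $h_0\in\Theta$ and let
\[
S\coloneqq D(e^{h_0})^{1/2}A(e^{h_0})^{-1/2}.
\]
Both $S$ and $S^{-1}$ have norm at most $e^M$. For positive matrices $A,D\ge e^{-M}$ one has $\HS{A^{1/2}-D^{1/2}}\le e^{M/2}\HS{A-D}$, as is seen by taking matrix entries between eigenvectors of $A$ and of $D$. Lemma~\ref{lem:hs} therefore gives $\HS{S-\mathrm{Id}}\le C$.

For $h\in\Theta$ put $u\coloneqq e^h-e^{h_0}$. Since $SA(e^{h_0})S^\top=D(e^{h_0})$,
\begin{align*}
\HS{SA(e^h)S^\top-D(e^h)}&=\HS{SA(u)S^\top-D(u)}\\
&\le\HS{A(u)-D(u)}+C\HS{S-\mathrm{Id}}\norm u_\infty\\
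&\le C\norm{h-h_0}_\infty^{1-1/(2s)} .
\end{align*}
By~\eqref{eq:gauss}, the map $S$ satisfies the hypothesis of Lemma~\ref{lem:glue}. So does $S^{-1}$ in the opposite direction, because bijections preserve $d_{TV}$. Hence $\mathcal S_n\approx\mathcal D_n$.

\emph{Step 3: $\mathcal D_n\approx\mathcal R_n$.} By Remark~\ref{rem:drop} we may delete from $\mathcal D_n$ the coordinates attached to the nodes $0$ and $\pi/\Delta$. For the remaining ones, $(X_1,\ldots,X_N)$ is sufficient.

Cut $\{1,\ldots,N\}$ into consecutive blocks as follows. The size of the block starting at $j$ is the smallest $m\ge1$ such that $j+m\le N$ and $m(y_{j+m}-y_j)^{2s}\ge1$. If there is no such $m$, the remaining indices form the last block. By minimality, a block of size $m$ and diameter $d=y_{j+m-1}-y_j$ has $(m-1)d^{2s}<1$, and so $md^{2s}\le2$.

Let $\eta_n\coloneqq\max_j(y_{j+1}-y_j)$, which tends to $0$. Since $d\le m\eta_n$, we have $d^{1+2s}\le2\eta_n$. Thus the diameters tend to $0$ uniformly, and so do the numbers $\bar d\coloneqq y_{j+m}-y_j\le d+\eta_n$. Both families have sum at most $\pi/2$. As $s>1/2$,
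\[
\sum_{\text{blocks}}d^{2s}\log(2m)\le C\sum_{\text{blocks}}d^{s+1/2}\to0,\qquad
\sum_{\text{blocks but the last}}\frac1m\le\sum\bar d^{\,2s}\to0 .
\]
It suffices to argue along subsequences on which the size of the last block either tends to infinity or is bounded. In the first case its term $1/m$ also tends to $0$. In the second case we delete this block from both experiments, using Remark~\ref{rem:drop}.

Now apply Lemma~\ref{lem:block} to each block. We get a bijection, not depending on $h$, which maps the law of $(X_j)$ to a law at Hellinger distance $o(1)$ from that of $(Y_j)$, uniformly on $\Theta$. This bounds both deficiencies. \qed

\section{Asymptotic equivalence for high-frequency observations}\label{sec:hf}

\subsection{Location of the nodes}
By Lemma~\ref{lem:cd}, $\log P$ is analytic near the closed unit disc and real on $[-1,1]$. Write
\[
\log P(e^{i\Delta\lambda})=g(\lambda)+i\widetilde g(\lambda),\qquad\lambda\in\R .
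\]
Then $g$ is smooth, even and periodic, and $\widetilde g$ is its conjugate function. From the definition of $E$,
\begin{equation}\label{eq:phase}
\big|\Phi(\lambda)-T_n\lambda+2\widetilde g(\lambda)\big|\le2\pi,\qquad0\le\lambda\le2\pi/\Delta,
\end{equation}
since the expression inside the modulus is the argument of $(z-r)/(1-rz)$.

The image of the standard Cauchy law under $u\mapsto e^{i\Delta u}$ is the harmonic measure $(1-r^2)|1-rz|^{-2}d\mathfrak m$ at $r$. The Poisson formula for $\log|P|$, and~\eqref{eq:bs} with $p=1$, give
\begin{equation}\label{eq:g}
\tau_n=T_n+\frac2\pi\int_\R\frac{g(u)}{1+u^2}du,\qquad
\int_\R\frac{2g^-(u)}{1+u^2}du\le\int_\R\frac{e^{-2g(u)}}{1+u^2}du=\pi .
\end{equation}

In the continuous-time setting, $\mu_n$ is the image of $w(\lambda)d\lambda$ on the circle. Its density on $I_n$ is $w_\Delta\coloneqq\sum_kw(\cdot+2\pi k/\Delta)$. As $P$ has norm $1$,
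\begin{equation}\label{eq:gplus}
2g^+\le e^{2g}w+\log^+(1/w),\qquad\int_\R e^{2g}w=1 .
\end{equation}
So, if $\log w$ is locally integrable, $g$ is bounded in $L^1$ on each compact set, uniformly in $n$. Any unbounded contribution to $\tau_n-T_n$ must then come from far away frequencies. On a fixed band, these add an almost linear term to $\Phi$, exactly as a longer window would.

\begin{lemma}\label{lem:phase}
Let $\log w$ be locally integrable, $\Delta_n\to0$ and $B>0$. For $0\le\lambda\le B+2$ put
\[
\omega_n(\lambda)\coloneqq T_n+\frac2\pi\int_{|u|>2B+4}\frac{g(u)}{(u-\lambda)^2}du,\qquad\Omega(\lambda)\coloneqq\int_0^\lambda\omega_n .
\]
Then, for large $n$, all $y>0$ and all $R\ge1$,
\begin{gather}
\big|\{\lambda\in[0,B+2]:|\Phi(\lambda)-\Omega(\lambda)|>y\}\big|\le C/y,\label{eq:weak}\\
\sup_{[0,B+2]}|\omega_n-\tau_n|\le C_R+C\tau_n/R^2 .\label{eq:flat}
\end{gather}
Under~\eqref{eq:quartic}, the left side of~\eqref{eq:flat} is bounded.
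\end{lemma}

\begin{proof}
We have $\widetilde g(\lambda)=\lim_{U\to\infty}\frac1\pi\,\mathrm{p.v.}\!\int_{-U}^Ug(u)(\lambda-u)^{-1}du$. The contribution of $|u|>2B+4$ vanishes at $\lambda=0$, because $g$ is even, and its derivative is $-(\omega_n-T_n)/2$. By~\eqref{eq:phase}, $\Phi-\Omega$ is therefore, up to a bounded term, $-2$ times the Hilbert transform of $g\mathbf 1_{\{|u|\le2B+4\}}$. The $L^1$ norm of the latter function is bounded, by~\eqref{eq:g} and~\eqref{eq:gplus}. Kolmogorov's weak type $(1,1)$ inequality gives~\eqref{eq:weak}.

Next, by~\eqref{eq:g} and evenness, $\omega_n(\lambda)-\tau_n=\frac2\pi\int gk_\lambda$, where
\[
k_\lambda(u)\coloneqq\frac12\Big(\frac1{(u-\lambda)^2}+\frac1{(u+\lambda)^2}\Big)\mathbf 1_{\{|u|>2B+4\}}-\frac1{1+u^2},\qquad|k_\lambda(u)|\le\frac C{1+u^4}.
\]
The range $|u|\le R$ contributes at most $C_R$. By~\eqref{eq:g}, $\int|g|/(1+u^2)\le C(1+\tau_n)$, so the range $|u|>R$ contributes at most $C(1+\tau_n)/R^2$. This proves~\eqref{eq:flat}. Under~\eqref{eq:quartic}, the bounds~\eqref{eq:g} and~\eqref{eq:gplus} give directly $\int|g|/(1+u^4)\le C$.
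\end{proof}

A bound in measure on the phase is enough to move the design.

\begin{lemma}\label{lem:design}
Let $B>0$ and $L=L_n\to\infty$. Let $\omega_n$ be any continuous functions with $L/2\le\omega_n\le2L$ on $[0,B+2]$, and put $\Omega(\lambda)=\int_0^\lambda\omega_n$. Suppose that~\eqref{eq:weak} holds with $C$ replaced by $\kappa\coloneqq C\log L$. Let $x_1<\dots<x_{j_*}$ be the points of $(0,B+1]$ with $\Omega(x_j)=2\pi j$. Then
\begin{equation}\label{eq:move}
\sum_{j=1}^{j_*}|\lambda_j-x_j|^{2s}\to0 .
\end{equation}
Moreover, for any $m=m_n\le j_*$, the observation of $h(\lambda_j)+\mathcal N_j$, $1\le j\le m$, is asymptotically equivalent to~\eqref{eq:wn} observed on $[0,x_m]$, for $h\in\Theta$.
\end{lemma}

\begin{proof}
For $1\le y\le L$, let $\nu(y)$ be the number of $j\le j_*$ with $|\lambda_j-x_j|>y/L$. If $\lambda_j>x_j+y/L$, then on $[x_j+\frac y{2L},x_j+\frac yL]$ we have $\Phi<2\pi j$ and $\Omega\ge2\pi j+y/4$. If $\lambda_j<x_j-y/L$, the symmetric statement holds to the left of $x_j$. So each index counted by $\nu(y)$ gives an interval of length $y/(2L)$ inside the set $\{|\Phi-\Omega|>y/4\}\cap[0,B+2]$, whose measure is at most $4\kappa/y$.

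The $x_j$ are at least $\pi/L$ apart, so no point lies in more than $2y$ of these intervals. Hence $\nu(y)\le16\kappa L/y$. Also $\nu(3\sqrt{\kappa L})=0$, since at this level a single interval would be too long. As $j_*\le CL$,
\[
\sum_{j=1}^{j_*}|\lambda_j-x_j|^{2s}\le CL^{-2s}\Big(L+\int_1^{3\sqrt{\kappa L}}y^{2s-1}\frac{\kappa L}y\,dy\Big)\le C\kappa^{s+1/2}L^{1/2-s}\to0 .
\]

By~\eqref{eq:move}, replacing the means $h(\lambda_j)$ by $h(x_j)$ costs $o(1)$ in total variation. We finish as in Brown and Low~\cite{BL}. Put $x_0=0$ and let $\bar h$ equal $h(x_j)$ on $(x_{j-1},x_j]$. Since $\int_0^{x_m}(h-\bar h)^2\omega_n\le CL^{1-2s}$, we may replace $h$ by $\bar h$ in~\eqref{eq:wn}. The statistics $\frac1{2\pi}\int_{x_{j-1}}^{x_j}\omega_n\,dY$ are then sufficient and independent, with laws $\mathcal N(h(x_j),1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\omega_n$ be as in Lemma~\ref{lem:phase}. By~\eqref{eq:flat}, $\omega_n/\tau_n\to1$ uniformly, so Lemma~\ref{lem:design} applies with $L=\tau_n$. Since~\eqref{eq:move} holds for every value of $B$, the nodes become dense. Theorem~\ref{thm:array} gives $\mathcal S_n\approx\mathcal R_n$.

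We now deal with aliasing. Let $\chi$ be even and Lipschitz, with $\mathbf 1_{[-B,B]}\le\chi\le\mathbf 1_{[-B-1,B+1]}$. By~\eqref{eq:weak}, $|\Phi-\Omega|\le C$ at some point of $[B+1,B+2]$. By~\eqref{eq:flat}, the support of $\chi$ thus contains at most $C(1+\tau_n)$ nodes. Lemma~\ref{lem:hs} yields $\HS{A(\chi)}^2\le C(1+\tau_n)$. For symmetric matrices, $-A\le V\le A$ implies $\HS V\le\HS A$, because $\operatorname{tr}(A-V)(A+V)\ge0$. Hence, for real $u$,
\begin{equation}\label{eq:band}
|u|\le\varepsilon\mathbf 1_{[-B,B]}\quad\Longrightarrow\quad\HS{A(u)}^2\le C\varepsilon^2(1+\tau_n).
\end{equation}
For $h\in\Theta_J$ and large $n$, the sampled process has spectral measure $F_h\mu_n$, where
\[
F_h=e^h-(e^h-1)(1-w/w_\Delta)\in[e^{-M},e^M].
\]
We have $|F_h-e^h|\le Ca_n\mathbf 1_{[-B,B]}$ almost everywhere. By~\eqref{eq:gauss} and~\eqref{eq:band}, the law of the sample is within $Ca_n\sqrt{\tau_n}=o(1)$ in total variation of the corresponding law in $\mathcal S_n$.

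It remains to pass from $\mathcal R_n$ to white noise. By~\eqref{eq:move}, $\lambda_{j_*}\to B+1$. So for large $n$ we have $j_*\le N$, and the $Y_j$ with $j>j_*$ are pure noise when $h\in\Theta_J$. Lemma~\ref{lem:design} with $m=j_*$ gives~\eqref{eq:wn} on $[0,x_{j_*}]$. The part outside $J$ is again pure noise and can be discarded.

Finally, assume~\eqref{eq:quartic} and replace $\omega_n$ by a constant $\tau_n+O(\log\tau_n)$. By Lemma~\ref{lem:phase}, this changes $\Omega$ by $O(\log\tau_n)$. So Lemma~\ref{lem:design} still applies, and the rest of the proof is unchanged. \qed

\begin{remark}\label{rem:necessary}
The proof of~\eqref{eq:band} uses only that $\log w$ is locally integrable and $\Delta_n\to0$. Apply it to $u=F_h-1$. If $\tau_n$ is bounded along a subsequence, then by~\eqref{eq:gauss} so is the Kullback-Leibler divergence between the laws of the sample under $h\in\Theta_J$ and under $0$. In that case $h$ cannot be estimated consistently.
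\end{remark}

\subsection{Proof of Theorem~\ref{thm:seq}}
By~\eqref{eq:quad} and polarization, a positive measure carried by the nodes has the same Fourier coefficients as $\mu$ up to order $n$. These measures converge weakly to $\mu$. Since $\mu$ has full support, the nodes become dense, and Theorem~\ref{thm:array} gives the first statement.

For the second, let $w$ be the density of the absolutely continuous part of $\mu$. The pointwise bound in~\eqref{eq:gplus} holds on $[-\pi,\pi]$, and $\int_{-\pi}^\pi e^{2g}w\le1$. Together with~\eqref{eq:g}, this gives $\int_{-\pi}^\pi|g|\le C$. Kolmogorov's inequality on the circle and~\eqref{eq:phase} imply~\eqref{eq:weak} with $B=\pi$ and $\Omega(\lambda)=2N\lambda$.

Lemma~\ref{lem:design} with $m=N$, for which $x_N=\pi$, shows that $\mathcal R_n$ is asymptotically equivalent to~\eqref{eq:wn} on $[0,\pi]$ with $\omega_n\equiv2N$. If $n$ is odd, raising $\omega_n$ to $n$ amounts, by sufficiency, to adding an independent observation of~\eqref{eq:wn} with $\omega_n\equiv1$. Remark~\ref{rem:drop} allows this. \qed

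\begin{remark}\label{rem:half}
Let $\mu$ be uniform and $e^{h(\lambda)}=1+cn^{-1/2}\cos(2n\lambda)$ on $[-\pi,\pi]$, with $c>0$ small. These functions satisfy~\eqref{eq:Theta} there with $s=1/2$. The sample has the same law as under $h=0$, whereas the two laws in~\eqref{eq:wn} stay a positive distance apart. So the second statement of Theorem~\ref{thm:seq} is false for $s=1/2$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:all}}
As in the proof of Theorem~\ref{thm:main}, $\mathcal S_n\approx\mathcal R_n$. The sampled process has spectral measure $F_h\mu_n$. Here $F_h(\lambda)$ is the average of the values $e^{h(\lambda+2\pi k/\Delta)}$, $k\in\mathbb Z$, with weights $w(\lambda+2\pi k/\Delta)/w_\Delta(\lambda)$. For $\lambda\in I_n$ and $k\ne0$ we have $|\lambda+2\pi k/\Delta|\ge\pi|k|/\Delta\ge|\lambda|$. By evenness, \eqref{eq:Theta} and~\eqref{eq:decr},
\[
|F_h(\lambda)-e^{h(\lambda)}|\le C(1+|\lambda|)^{-s}\sum_{k\ne0}\Big(\frac{\Delta(1+|\lambda|)}{|k|}\Big)^p\le C\Delta^s .
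\]
Hence $\HS{A(F_h)-A(e^h)}^2\le Cn\Delta^{2s}\to0$, and~\eqref{eq:gauss} completes the proof. \qed

\section{Applications to variance estimation and to particular processes}\label{sec:appl}

Theorem~\ref{thm:main} transfers to the sample every result on~\eqref{eq:wn} that can be expressed with bounded losses. For instance, under its assumptions the minimax rate in probability for $h$ at an interior point of $J$ is the white noise rate $\tau_n^{-s/(2s+1)}$. We work out the case of the variance.

\subsection{Efficiency of the second moment estimator}
Put
\[
v(h)\coloneqq\int_\R e^hw=\E_h[Z_0^2],\qquad\sigma_h^2\coloneqq8\pi\int_Je^{2h}w^2 .
\]

\begin{corollary}\label{cor:var}
Assume the hypotheses of the first part of Theorem~\ref{thm:main}, and $w\in L^2(J)$. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then, with $\mathcal N$ standard normal and the infimum taken over all possibly randomized estimators,
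\[
\lim_{n\to\infty}\inf_{\widehat v}\sup_{h\in\Theta_J}\E_h\,\ell\Big(\frac{\sqrt{\tau_n}\,(\widehat v-v(h))}{\sigma_h}\Big)=\E\,\ell(\mathcal N).
\]
\end{corollary}

\begin{proof}
It is enough to work in the model~\eqref{eq:wn}. Let $\psi$ be smooth, supported in the interior of $J$, with $\int_J\psi^2=2\pi$, and extend it evenly. For bounded $t$ and large $n$, the function $h=t\psi/\sqrt{\tau_n}$ belongs to $\Theta_J$. This submodel is a Gaussian shift in $t$ whose information tends to $1$. Along it, $\sqrt{\tau_n}(v(h)-v(0))\to2t\int_J\psi w$ and $\sigma_h\to\sigma_0$. The minimax bound for a Gaussian shift gives the lower bound $\E\,\ell(c_\psi\mathcal N)$, with $c_\psi=2\sigma_0^{-1}\int_J\psi w$. The supremum of $c_\psi$ over $\psi$ is $1$.

For the upper bound, let $\varepsilon_n=1/\log\tau_n$. By adding and subtracting multiples of an independent noise, we split $Y$ into independent observations $Y'$ and $Y''$ of~\eqref{eq:wn}, with $\omega_n$ replaced by $\varepsilon_n\omega_n$ and $(1-\varepsilon_n)\omega_n$. Truncated local averages of $Y'$ give an even estimator $\widehat h$, vanishing off $\pm J$, with $|\widehat h|\le M$ and, uniformly in $h$,
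\[
\norm{\widehat h-h}_\infty=O_P\big((\tau_n^{-1}\log^2\tau_n)^{s/(2s+1)}\big)=o_P(\tau_n^{-1/4}).
\]
Take $\widehat v\coloneqq v(\widehat h)+2\int_Je^{\widehat h}w\,(dY''-\widehat h\,d\lambda)$. Given $Y'$, the error $\widehat v-v(h)$ is Gaussian. Its mean is $O(\norm{\widehat h-h}_\infty^2)$ and its variance is $(1+o_P(1))\sigma_h^2/\tau_n$. The result follows.
\end{proof}

Take $h=0$. Suppose that $\rho\in L^2$, that $\E|Z_t-Z_0|^2\le C|t|^{2\alpha}$ for some $\alpha\in(0,1)$, and that $T_n\to\infty$ and $n\Delta_n^{2\alpha+1}\to0$. By~\cite{DEKN}, $\sqrt{T_n}(\widetilde f_n(Z)-v(0))$ is then asymptotically normal with variance
\[
4\int_0^\infty\rho^2=8\pi\int_0^\infty w^2 .
\]
This is the limit of $\sigma_0^2$ as $J$ exhausts $(0,\infty)$. So, when Corollary~\ref{cor:var} applies to arbitrarily wide bands, the efficiency of $\widetilde f_n(Z)$ relative to the resulting bound is $T_n/\tau_n$. It remains to compute the effective window.

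\begin{proposition}\label{prop:tau}
Let $\Delta_n\to0$ and $b>0$.
\begin{enumerate}
\item If $\int_\R\log w(\lambda)\,(1+\lambda^2)^{-1}d\lambda>-\infty$, then $\tau_n=T_n+O(1)$.
\item If $w(\lambda)\asymp e^{-b|\lambda|}$, then $\tau_n\sim T_n+\frac{2b}\pi\log n$.
\item If $w(\lambda)\asymp e^{-b|\lambda|^\beta}$ with $\beta>1$, then $\tau_n\asymp T_n+n^{1-1/\beta}$. Moreover, $\tau_n\sim T_n$ if and only if $n\Delta_n^\beta\to\infty$.
\item If $\rho(t)=e^{-t^2/2}$, then
\[
\tau_n=\frac2{\Delta_n}\operatorname{arccosh}\big(e^{n\Delta_n^2/2}\big)+O(n\Delta_n^2+\log n).
\]
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:tech}. For algebraic polynomials on the line, estimates of the type (2) and (3) belong to the quantitative form of Bernstein's approximation problem, see Kononova~\cite{Kononova}.

\subsection{Fractional Ornstein-Uhlenbeck processes}
The condition in (1) is Krein's criterion for $Z$ to be purely nondeterministic. This is the property used in~\cite[Section 6]{DEKN} to bound negative moments. It implies~\eqref{eq:quartic}.

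It holds for the stationary fractional Ornstein-Uhlenbeck process with drift $\theta>0$ and any Hurst index $H\in(0,1)$, for which $w(\lambda)$ is proportional to $|\lambda|^{1-2H}/(\theta^2+\lambda^2)$, see~\cite{CKM}. Let $J$ be any band, with $B_0>0$ if $H<1/2$. Then $a_n\le C\Delta_n^{1+2H}$. So Theorem~\ref{thm:main} holds with $\omega_n\equiv T_n$ as soon as
\[
T_n\to\infty,\qquad n\Delta_n^{3+4H}\to0 .
\]
In particular, if $H<3/4$, $T_n\to\infty$ and $n\Delta_n^{2H+1}\to0$, the second moment estimator is efficient in the nonparametric sense described above.

\subsection{Processes with analytic covariance}
In cases (2), (3) and (4) we have $a_n\le Ce^{-c/\Delta_n}$ and $\tau_n\le Cn$, and $\tau_n\to\infty$ whatever the behavior of $T_n$. So Theorem~\ref{thm:main} applies to every band whenever $\Delta_n\log n\to0$. Theorem~\ref{thm:all} applies whenever $T_n$ is bounded.

Let $\rho(t)=e^{-t^2/2}$, for which~\eqref{eq:quartic} holds. If $\Delta_n=1/n$, then $\tau_n=2\sqrt n+O(\log n)$, and we may take $\omega_n\equiv2\sqrt n$. For $h\in\Theta_J$, this sample from $[0,1]$ is therefore asymptotically equivalent to a sample of the same size from $[0,2\sqrt n]$ with an Ornstein-Uhlenbeck reference density.

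If instead $\Delta_n=n^{-3/4}$, the central limit theorem of~\cite{DEKN} applies and $\widetilde f_n(Z)$ has an error of order $n^{-1/8}$. The optimal error in Corollary~\ref{cor:var} is of order $n^{-1/4}$.

\section{Technical results}\label{sec:tech}

\subsection{Two technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cd}]
Suppose that $P=(z-\alpha)p$. The polynomial $(z-r)p\in\Pn$ vanishes at $r$, so it is orthogonal to $P$. With $\xi\coloneqq\int z|p|^2d\mu_n/\int|p|^2d\mu_n$, this reads $\bar\alpha(\xi-r)=1-r\bar\xi$. Since $\mu_n$ has infinite support, $|\xi|<1$. Hence $|1-r\bar\xi|>|\xi-r|$ and $|\alpha|>1$.

Let $d\mu'\coloneqq(1-r^2)|E|^{-2}d\mathfrak m$. For $p\in\Pn$, the Poisson formula and the reproducing property give
\[
\int p\bar P\,d\mu'=\frac{p(r)}{P(r)}=\int p\bar P\,d\mu_n .
\]
Put $P^*(z)\coloneqq z^nP(1/z)$. Taking conjugates as well, we see that $\mu_n-\mu'$ annihilates $z^{-n}(p_1P^*+p_2P)$ for all $p_1,p_2\in\Pn$. The polynomial $P^*$ has degree $n$ and is coprime to $P$. So the map $(p_1,p_2)\mapsto p_1P^*+p_2P$ has a one-dimensional kernel and is onto $\mathcal P_{2n}$. Thus $\mu_n$ and $\mu'$ have the same Fourier coefficients up to order $n$, which proves~\eqref{eq:bs}.

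For $|\zeta|<1$, the right side of~\eqref{eq:cd} belongs to $\Pn$ as a function of $z$. By~\eqref{eq:bs}, the inner product of $p\in\Pn$ with it equals
\[
E(\zeta)\int\frac{p}{E\,(1-\bar z\zeta)}d\mathfrak m-E^*(\zeta)\int\frac{z^{-n-1}p}{\bar E\,(1-\bar z\zeta)}d\mathfrak m .
\]
The first term is $p(\zeta)$ by Cauchy's formula. The second vanishes, since its integrand has only negative frequencies. This proves~\eqref{eq:cd} for $|\zeta|<1$, and hence identically.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We use a dyadic quantile coupling of Koml\'os-Major-Tusn\'ady type, in the spirit of~\cite{BCLZ}, and we compare likelihood ratios as in~\cite{GN}.

\emph{The map.} Split $\{1,\ldots,m\}$ into two consecutive parts whose sizes differ by at most one, and repeat down to singletons. Let $v$ range over the sets that get split. Write $v'$ and $v''$ for the two parts of $v$. For $x\in\R^m$ put
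\[
S_v(x)\coloneqq\sum_{j\in v}x_j,\qquad\partial_vx\coloneqq S_{v'}(x)-\frac{|v'|}{|v|}S_v(x).
\]
The mean $\bar x$ and the $\partial_vx$ are orthogonal linear coordinates on $\R^m$. Under $\mathcal N(0,\mathrm{Id})$, the coordinate $\partial_v$ has law $\gamma_v\coloneqq\mathcal N(0,|v'||v''|/|v|)$.

For $x\in(0,\infty)^m$ put $R_v(x)\coloneqq\partial_vx/S_v(x)$. Let $\xi=(\xi_j)$ be independent standard exponential variables. By the beta-gamma algebra, $\bar\xi$ and the $R_v(\xi)$ are mutually independent, and each $R_v(\xi)$ is a centered beta variable. Let $\psi_v$ be the increasing map that sends its law to $\gamma_v$. We define $\Psi_m(x)$ as the vector with mean $\log\bar x$ and with coordinates $\partial_v$ equal to $\psi_v(R_v(x))$. This is a bijection, and $\Psi_m(e^cx)=\Psi_m(x)+c\mathbf 1$. We may therefore assume that $\sum h_j=0$. Then $|h_j|\le Md^s\le1/4$ and $\sum h_j^2\le2M^2$.

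\emph{One split.} Write $S_v=S_v(\xi)$, $R_v=R_v(\xi)$ and $G_v=\psi_v(R_v)$. We claim that
\begin{equation}\label{eq:one}
\norm{\partial_v\xi-G_v}_{L^4}\le C .
\end{equation}
We use the following consequence of~\cite{Bobkov}: a sum of $k$ independent copies of a centered variable with unit variance and finite sixth moment is at bounded $W_4$ transport distance from $\mathcal N(0,k)$, uniformly in $k$. Applied to $S_{v'}$ and $S_{v''}$, it gives $W_4(\partial_v\xi,\gamma_v)\le C$.

Since $S_v$ and $R_v$ are independent, $\norm{R_v}_{L^4}=\norm{\partial_v\xi}_{L^4}/\norm{S_v}_{L^4}\le C|v|^{-1/2}$, and
\[
\big\lVert\partial_v\xi-|v|R_v\big\rVert_{L^4}=\big\lVert S_v-|v|\big\rVert_{L^4}\norm{R_v}_{L^4}\le C .
\]
So $W_4(|v|R_v,\gamma_v)\le C$. This distance is attained by the increasing coupling $(|v|R_v,G_v)$, and~\eqref{eq:one} follows.

\emph{The mean.} Let $Q_h$ be the law on $\R^m$ under which the mean has the law of $\log\bar\xi$ and is independent of the coordinates $\partial_v$, these being distributed as under $\mathcal N((h_j),\mathrm{Id})$. The density of $\log\bar\xi$ is $m^me^{my-me^y}/\Gamma(m)$. Hence, by Stirling's formula,
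\begin{align*}
d_H^2\big(Q_h,\mathcal N((h_j),\mathrm{Id})\big)&\le KL\big(\mathcal N(0,1/m),\log\bar\xi\big)\\
&=\log\Gamma(m)-m\log m+me^{1/(2m)}-\tfrac12\log\tfrac{2\pi e}m\le C/m .
\end{align*}

\emph{The likelihood ratios.} It remains to compare $\Psi_m(X)$ with $Q_h$. Let $\delta_v$ be the average of the $h_j$ over $v'$ minus their average over $v''$. Telescoping along the splits gives $\sum_jh_jx_j=\sum_v\delta_v\partial_vx$. The vector $\Psi_m(\xi)$ has law $Q_0$. The densities with respect to $Q_0$ of the law of $\Psi_m(X)$ and of $Q_h$, evaluated at $\Psi_m(\xi)$, are
\[
\Lambda_1=\exp\Big(\sum_j(1-e^{-h_j})\xi_j\Big),\qquad\Lambda_2=\exp\Big(\sum_v\delta_vG_v-\frac12\sum_jh_j^2\Big).
\]
We have $\E\Lambda_1^2=\prod_je^{-2h_j}/(2e^{-h_j}-1)$ and $\E\Lambda_2^2=\exp(\sum h_j^2)$. Both are at most $\exp(C\sum h_j^2)\le C$. With $c_j\coloneqq1-e^{-h_j}-h_j$,
\[
\log\frac{\Lambda_1}{\Lambda_2}=\sum_v\delta_v(S_vR_v-G_v)+\sum_jc_j(\xi_j-1)+\sum_j\Big(c_j+\frac{h_j^2}2\Big).
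\]

List the sets $v$ so that each precedes its subsets. Then $S_v$ is a function of $\bar\xi$ and of earlier variables $R$, while $R_v$ and $G_v$ are centered and independent of these. So the first sum is a martingale. By Burkholder's inequality and~\eqref{eq:one}, its squared $L^4$ norm is at most $C\sum_v\delta_v^2$. The sets of one generation are disjoint intervals and $2s\ge1$, so each generation contributes at most $M^2d^{2s}$ to $\sum_v\delta_v^2$. There are at most $C\log(2m)$ generations.

The squared $L^4$ norms of the other two sums are at most $Cmd^{4s}$ and $Cm^2d^{6s}$. Both are at most $Cd^{2s}$. Finally, by the Cauchy-Schwarz inequality,
\begin{align*}
d_H^2(\Psi_m(X),Q_h)&=\E\big(\sqrt{\Lambda_1}-\sqrt{\Lambda_2}\big)^2\\
&\le\frac14\E\Big[(\Lambda_1+\Lambda_2)\log^2\frac{\Lambda_1}{\Lambda_2}\Big]\le Cd^{2s}\log(2m).
\end{align*}
The triangle inequality completes the proof.
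\end{proof}

\subsection{Computation of the effective window}

\begin{proof}[Proof of Proposition~\ref{prop:tau}]
Statement (1) follows at once from~\eqref{eq:g}, \eqref{eq:gplus} and $\tau_n\ge T_n$.

\emph{Upper bound in (2) and (3).} Let $\beta\ge1$ and $U\coloneqq n^{1/\beta}$. By~\eqref{eq:gplus}, $\int_0^Ue^{2g}\le Ce^{bn}$. So $g\le Cn$ on a subset of $[0,U]$ of measure at least $U/2$. Nazarov's form of Tur\'an's lemma~\cite{Nazarov} states that a sum $p$ of $n+1$ exponentials with purely imaginary exponents satisfies $\sup_I|p|\le(C|I|/|F|)^n\sup_F|p|$, for every interval $I$ and measurable $F\subset I$. Hence $g(u)\le n\log(Cu/U)$ for $u\ge U$. Using~\eqref{eq:gplus} on $[-U,U]$, we obtain from~\eqref{eq:g}
\begin{equation}\label{eq:up}
\tau_n-T_n\le\frac{2b}\pi\int_0^U\frac{u^\beta}{1+u^2}du+Cn^{1-1/\beta}.
\end{equation}

\emph{Lower bound in (2) and (3).} Let $m_k\coloneqq\int\lambda^{2k}w$ and $x(u)\coloneqq\frac2\Delta|\sin\frac{\Delta u}2|\le|u|$, and put
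\[
V(u)\coloneqq\sum_{k=0}^n\frac{x(u)^{2k}}{(k+1)^2m_k}.
\]
This is a trigonometric polynomial of degree $n$ in $\Delta u$, with $V\ge1$ and $\int Vw\le2$. By the Fej\'er-Riesz theorem, $V=|p|^2$ for some $p\in\Pn$ without zeros in the closed disc. Since $K(r,r)\ge|p(r)|^2/2$, the Poisson formula gives
\[
\tau_n-T_n\ge\frac2\pi\int_0^\infty\frac{\log V(u)}{1+u^2}du-\log2 .
\]
We have $m_k\le Cb^{-2k/\beta}\Gamma((2k+1)/\beta)$. Keeping only the term $k=\lfloor\beta bx^\beta/2\rfloor$ and using Stirling's formula, we get $\log V\ge bx^\beta-C\log(2+x)$, provided that $k\le n$. This is the case for $0\le u\le U'\coloneqq c\min(n^{1/\beta},1/\Delta)$, with $c$ small. There we also have $x(u)\ge u-\Delta^2u^3/24$. Therefore
\begin{equation}\label{eq:low}
\tau_n-T_n\ge\frac{2b}\pi\log U'-C\quad(\beta=1),\qquad\tau_n-T_n\ge c\,(U')^{\beta-1}-C\quad(\beta>1).
\end{equation}
If $\beta=1$, then $\log U'=\log n-\log^+T_n+O(1)$ and $\log^+T_n=o(T_n+\log n)$. So~\eqref{eq:up} and~\eqref{eq:low} give (2). If $\beta>1$, they show that $\tau_n-T_n\le Cn^{1-1/\beta}$, with a matching lower bound along any subsequence on which $n\Delta^\beta$ is bounded. As $T_n/n^{1-1/\beta}=(n\Delta^\beta)^{1/\beta}$, this gives (3).

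\emph{Proof of (4).} Put $q\coloneqq e^{-\Delta^2}$ and $c_k\coloneqq\sqrt{1-q^k}$. The Fourier coefficients of $\mu_n$ are $q^{k^2/2}$. Its orthonormal polynomials are the Rogers-Szeg\H{o} polynomials~\cite[Section 1.6]{Simon}, which satisfy $\varphi_{-1}=0$, $\varphi_0=1$ and
\[
c_{k+1}\varphi_{k+1}(z)=(z-\sqrt q)\varphi_k(z)+\sqrt q\,c_kz\varphi_{k-1}(z).
\]
Let $u_k\coloneqq e^{-k\Delta/2}\varphi_k(e^\Delta)$. Reversing the coefficients is an isometry of $\Pn$, so $K(1/r,1/r)=e^{2T_n}K(r,r)$. Thus
\begin{equation}\label{eq:sum}
e^{\tau_n}=\sum_{k=0}^nu_k^2e^{-(n-k)\Delta},\qquad u_{k+1}=\varepsilon_ku_k+\gamma_ku_{k-1},
\end{equation}
where
\[
\varepsilon_k\coloneqq\frac{e^{-\Delta/2}(e^\Delta-\sqrt q)}{c_{k+1}}=\frac{\Delta(1+O(\Delta))}{c_{k+1}},\qquad\gamma_k\coloneqq\frac{\sqrt q\,c_k}{c_{k+1}}\le1 .
\]
The $\varepsilon_k$ are positive and decreasing, and $\varepsilon_k^2\le C(\Delta^2+\frac1{k+1})$.

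Each $u_k$ is a sum of positive monomials in which every $\gamma_j$, $j\ge1$, appears at most once. Also $\prod_{j=1}^{n-1}\gamma_j\ge q^{n/2}n^{-1/2}$. Replacing all $\gamma_j$ by $1$ therefore changes each $\log u_k$, $0\le k\le n$, by $O(n\Delta^2+\log n)$. We make this replacement.

Let $\kappa_k>1$ solve $\kappa_k=\varepsilon_k+1/\kappa_k$. These numbers are bounded and decreasing. Put $V_k\coloneqq u_k+u_{k-1}/\kappa_k$. Since $u_{k+1}+u_k/\kappa_k=\kappa_kV_k$,
\[
\kappa_kV_k\le V_{k+1}\le\frac{\kappa_k}{\kappa_{k+1}}\,\kappa_kV_k .
\]
Hence $u_k+u_{k-1}\asymp V_k\asymp\prod_{j<k}\kappa_j$. As $2\log\kappa_j=\varepsilon_j+O(\varepsilon_j^2)$, the first formula in~\eqref{eq:sum} gives
\[
\tau_n=\sum_{k=0}^{n-1}\varepsilon_k+O(n\Delta^2+\log n)=\int_0^n\frac{\Delta\,dx}{\sqrt{1-e^{-x\Delta^2}}}+O(n\Delta^2+\log n).
\]
The integral equals $\frac2\Delta\operatorname{arccosh}(e^{n\Delta^2/2})$.
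\end{proof}

\end{document}
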